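# Distributed Linear Bandits: Optimal Regret Costs $(\tfrac12+o(1))\,M(d-1)\log_2 M$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order, how many bits $M$ agents must exchange to minimize regret in a $d$-dimensional stochastic linear bandit. For every compact action set we give a protocol with regret $O(d\sqrt{MT})$, free of logarithmic factors. It sends $\frac12M(d-1)\log_2M+O(Md\log\log M)$ bits in total, independently of the horizon $T$. We also prove that $\frac12M(d-1)\log_2M-O(Md)$ bits are necessary on the unit ball once $T\ge Md^2$. Both results extend to the whole trade-off: regret of order $Md\sqrt{T/N}$ costs $(\frac12+o(1))(d-1)\log_2N$ bits per agent for $N\le M$. For fixed action sets, this improves the regret and the communication of both linear-bandit protocols of Wang, Hu, Chen and Wang. It also proves their conjectured lower bound of $\Omega(Md)$ communicated numbers when $T\ge Md^2$ is polynomial in $M$.

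## 1 Introduction

When several agents face the same bandit problem, an observation made by one of them is useful to all. In a $d$-dimensional linear bandit, an agent working alone for $T$ steps has worst-case regret of order $d\sqrt T$. If $M$ agents pool all their observations, the regret of each falls to order $d\sqrt{T/M}$. The first option needs no communication, and the second needs communication that grows linearly in $T$. We ask how many bits each level of performance between these two requires.

Wang, Hu, Chen and Wang [1] showed that near-optimal regret is much cheaper than full pooling. Their optimism-based protocol for linear bandits sends $O(M^{1.5}d^3)$ numbers, and their elimination-based protocol sends $O((Md+d\log\log d)\log T)$. Their lower bound is $\Omega(M)$. They asked for a protocol whose cost depends mildly on $T$ and $d$ at the same time. They also conjectured that nearly $Md$ communication is necessary.

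We address both questions by finding the communication cost together with its leading constant. Each additional bit per agent and per dimension essentially halves the regret, until the centralized rate is reached. The upper bound holds for every action set, and the unit ball shows that it cannot be improved in general.

### 1.1 Problem Setting

**Communication Model** As in [1], the agents are connected to a server and may exchange messages with it between time steps, without delay. The cost of a protocol is the total number of bits sent in both directions. A message delivered to $M$ agents is counted $M$ times. To prevent the clock from serving as a free channel, a recipient must be able to tell from its own past whether a bit is about to arrive.

In Section 4.2 we also treat the measure of [1], which counts numbers and allows them to be sent at arbitrary time steps.

**Distributed Linear Bandits** The action set $\mathcal D$ is a compact subset of the Euclidean unit ball of $\mathbb R^d$, where $d\ge2$. The unknown parameter satisfies $\|\theta^*\|\le1$. At step $t\le T$, agent $i\le M$ plays $x_{t,i}\in\mathcal D$ and observes
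$$y_{t,i}=\langle x_{t,i},\theta^*\rangle+\eta_{t,i}.$$
Each noise term is a fresh, independent draw from a mean-zero law on $[-1,1]$, which may depend on $t$, $i$ and $x_{t,i}$. All parties know $\mathcal D$, $M$ and $T$. Define
$$\Delta_\theta(x)=\max_{x'\in\mathcal D}\langle x'-x,\theta\rangle,\qquad REG(T)=\sum_{t=1}^T\sum_{i=1}^M\Delta_{\theta^*}(x_{t,i}).$$

We refer to expected regret of order $Md\sqrt{T/N}$ as *speed-up $N$*. Isolated agents have $N=1$, and a centralized learner has $N=M$. Throughout, $C$ denotes a universal constant whose value may change from line to line.

### 1.2 Our Results

Table 1 compares our bounds with earlier ones.

| Algorithm | Regret | Communication |
|---|---|---|
| Optimism [1, Thm. 2] | $\tilde O(d\sqrt{MT})$ | $O(M^{1.5}d^3)$ numbers |
| Elimination [1, Thm. 4] | $O(d\sqrt{MT\log T})$ | $O((Md+d\log\log d)\log T)$ numbers |
| PLS [3], unit ball | $\tilde O(d\sqrt{MT})$ | $O(Md\log(MT))$ bits |
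| Theorem 1, $N=M$ | $O(d\sqrt{MT})$ | $\frac12M(d-1)\log_2M+O(Md\log\log M)$ bits |
| Theorem 1 | $O(Md\sqrt{T/N})$ | $\frac12M(d-1)\log_2N+O(Md\log\log N)$ bits |
| Lower bound, Theorem 2 | $\le Md\sqrt{T/N}$ | $\ge\frac12M(d-1)\log_2N-O(Md)$ bits |

Table 1: Regret and total communication for a fixed action set. The lower bound assumes $T\ge Nd^2$.

**A Coloring-based Protocol:** Our protocol communicates in $O(\log\log N)$ rounds. The times and lengths of all messages are fixed in advance, so the cost bound holds in every execution. It uses no shared randomness and needs no curvature, smoothness or finiteness assumption on $\mathcal D$.

**Lower Bound for Linear Bandits:** The matching lower bound applies to the expected cost of adaptive, randomized protocols. It counts only the bits that agents receive, and it holds even if the server knows $\theta^*$.

**Communicated Numbers:** In the measure of [1], our protocol attains optimal regret with $O(M(d+\log\log M))$ numbers. When $Md^2\le T\le\mathrm{poly}(M)$, near-optimal regret requires $\Omega(Md)$ numbers.

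## 2 Related Work

**Linear Bandits** The unit ball is a standard hard instance [9, 10], and exploration by optimal design is described in [9]. Our doubly exponential schedule is adapted from bandits with few switches or batches [11, 12]. We avoid logarithmic factors by lowering the confidence level as the accuracy improves, an idea used in [13].

**Distributed Bandits** The closest work besides [1] is that of Salgia and Zhao [3]. On the unit ball, their protocol shares an estimate of $\theta^*$ progressively, using $O(d\log(MT))$ bits per agent. They also state lower bounds of matching order. Theorem 1 shows that no lower bound growing with $T$ holds in our model, where the horizon is known and agents may act on their own observations.

For stochastic contexts, Amani et al. [4] prove an $\Omega(Md)$ communication lower bound and match it up to logarithmic factors. Heterogeneous and asynchronous agents are studied in [5, 6], and a single learner with bit-limited feedback in [7, 8]. The conference version [2] of [1] removes the dependence on $T$ for multi-armed bandits by starting with a period of separate learning. We borrow this idea.

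**Coding and Convex Approximation** Sending a graph color to a receiver with side information is due to Witsenhausen [14]. Davies et al. [15] use colored lattices for distributed mean estimation, and our uplink follows their approach.

The exponent $(d-1)/2$ is the one that Dudley [16] and Bronshteyn and Ivanov [17] found for approximating convex bodies by polytopes. Versions with constants $2^{O(d)}$ appear in [18, 19]. Our packing lemma is a local statement of the same kind, and its use of volume products follows [19].

## 3 A Coloring-based Protocol for Linear Bandits

### 3.1 Protocol Sketch

Each agent keeps a reference parameter whose gap function approximates $\Delta_{\theta^*}$ up to a constant factor and an additive error $O(\varepsilon)$. The accuracy $\varepsilon$ decreases from phase to phase until it reaches the order of $\varepsilon_*=d/\sqrt{NT}$. The design rests on three observations.

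1. Within its regret budget, an agent can reach accuracy about $N\varepsilon_*$ alone. Communication has to supply only the remaining factor of about $N$.
2. Suppose the gap function is known to accuracy $\varepsilon$. At accuracy $\delta\le\varepsilon$, only $C^d(\varepsilon/\delta)^{(d-1)/2}$ distinguishable possibilities remain, whatever the action set.
3. The sender need not know what the receiver has learned. If nearby possibilities have different colors, it suffices to send a color.

Agent 1 acts as the *leader*. In the later phases it collects compressed estimates, averages them, and announces the color of the result. The lengths of its announcements telescope to about $\frac{d-1}2\log_2N$ bits. The server only forwards messages.

### 3.2 Protocol Description

An agent can play a point of the convex hull of $\mathcal D$ by drawing a random action with that mean. The mean reward and the expected regret are then those of that point. So in this section we assume that $\mathcal D$ is convex and that rewards lie in $[-2,2]$.

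For $\varepsilon>0$, define
$$A_\varepsilon(\theta)=\{x\in\mathcal D:\Delta_\theta(x)\le\varepsilon\},\qquad W_\varepsilon(\theta)=A_\varepsilon(\theta)-A_\varepsilon(\theta),$$
$$\rho_\varepsilon(\theta,\theta')=\max_{x\in\mathcal D}\left|\ln\frac{\varepsilon+\Delta_\theta(x)}{\varepsilon+\Delta_{\theta'}(x)}\right|.$$
The function $\rho_\varepsilon$ is Thompson's metric [20] applied to the shifted gap functions. It is a pseudometric on $\mathbb R^d$ and is nonincreasing in $\varepsilon$.

**Schedule.** Fix an integer $N$ with $16\le N\le\min\{M,T\}$. Set
$$r_0=N\log_2N,\qquad r_j=2^{-j}r_0\ \ (j<0),\qquad r_{j+1}=r_j^{3/4}\ \ (j\ge0),\qquad\varepsilon_j=r_j\varepsilon_*.$$
Let $J$ be the first index with $r_J<16$, and let $j_0$ be the largest $j\le J$ with $\varepsilon_j\ge1$. The phases are $j=j_0,\dots,J-1$. Phase $j$ lasts $2n_j$ steps, where
$$m_j=\begin{cases}1,&j<0,\\ \lceil Nr_j^{-1/4}\rceil,&j\ge0,\end{cases}\qquad n_j=\left\lceil\frac{8320\,d^2\ln(2r_j^9)}{m_j\,\varepsilon_{j+1}^2}\right\rceil.$$
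Phases $j\le-2$ are *solo* phases, and the others are *shared* phases.

**Colorings.** The following objects are fixed in advance.

- $\mathcal N_j$ is a maximal subset of $\mathbb R^d$ whose points have pairwise $\rho_{\varepsilon_{j+1}}$-distance greater than 1. It is countable, because $\rho_\varepsilon(\theta,\theta')\le2\|\theta-\theta'\|/\varepsilon$.
- $\chi_j$ is a greedy coloring of $\mathcal N_j$ in which distinct points at $\rho_{\varepsilon_j}$-distance at most 8 have different colors.
- $\psi$ is a greedy coloring of $\mathbb Z^d$ in which distinct points at Euclidean distance at most $4\Gamma$ have different colors. Here $\Gamma=\sqrt{130\,d\ln(2N^{20})}$.

**Designs.** By the Kiefer–Wolfowitz theorem [21], every compact $U\subset\mathbb R^d$ carries a finitely supported distribution $\pi$ with the following property. The matrix $V=\mathbb E_{u\sim\pi}[uu^\top]$ has range $\operatorname{span}U$, and $\|V^{-1/2}u\|^2\le d$ for every $u\in U$. Here $V^{-1/2}$ is the pseudoinverse of $V^{1/2}$. We fix one such design for each $U$.

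---

**Algorithm 1** $\mathrm{Probe}(\varphi,\varepsilon,n)$

1. Let $(\pi,V)$ be the design for $W_{14\varepsilon}(\varphi)$.
2. For $k=1,\dots,n$: draw $u\sim\pi$ and write $u=x-x'$ with $x,x'\in A_{14\varepsilon}(\varphi)$. Play $x$ and $x'$, observe $y$ and $y'$, and set $w_k=(y-y')V^{-1/2}u$.
3. Round each coordinate of $n^{-1/2}\sum_kw_k$ randomly and without bias to an adjacent integer. Return the resulting vector $Z\in\mathbb Z^d$.

---

**Algorithm 2** Protocol: For Agent $i$

Set $\varphi_i=0$. For $j=j_0,\dots,J-1$, do the following.

*In a solo phase:*

1. Compute $Z_i=\mathrm{Probe}(\varphi_i,\varepsilon_j,n_j)$ and $\hat\theta=V^{-1/2}Z_i/\sqrt{n_j}$.
2. If $\rho_{\varepsilon_j}(\varphi_i,\hat\theta)\le4$, replace $\varphi_i$ by $\hat\theta$.

*In a shared phase:*

1. If $i\le m_j$, compute $Z_i=\mathrm{Probe}(\varphi_i,\varepsilon_j,n_j)$. Otherwise play a maximizer of $\langle\cdot,\varphi_i\rangle$ for $2n_j$ steps.
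2. If $2\le i\le m_j$, send $\psi(Z_i)$ to the leader through the server.
3. *(Leader only.)* For $2\le k\le m_j$, let $Z_k'$ be the lattice point of color $\psi(Z_k)$ within distance $2\Gamma$ of $Z_1$, or $Z_1$ if there is none. Put $Z_1'=Z_1$ and
$$\hat\theta=\frac{V^{-1/2}\sum_{k\le m_j}Z_k'}{m_j\sqrt{n_j}}.$$
Choose $\nu\in\mathcal N_j$ with $\rho_{\varepsilon_{j+1}}(\nu,\hat\theta)\le1$, and send $\chi_j(\nu)$ to all agents through the server.
4. If some point of $\mathcal N_j$ has the announced color and is within $\rho_{\varepsilon_j}$-distance 4 of $\varphi_i$, replace $\varphi_i$ by that point.

After the last phase, play a maximizer of $\langle\cdot,\varphi_i\rangle$ in all remaining steps.

---

The point $\nu$ exists because $\mathcal N_j$ is maximal. By the triangle inequality, the points decoded in steps 3 and 4 are unique when they exist. Execution stops after step $T$, even in the middle of a phase.

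### 3.3 Analysis

We begin with two elementary facts.

**Fact 1.** For $j<J$ we have $r_j\ge16$, $r_{j+1}\le r_j/2$ and $J-j\le\log_2r_j$. Moreover, $J=O(\log\log N)$ and $\sum_{j=0}^{J-1}m_j=O(N)$.

**Fact 2.** If $a$ is an optimal action for $\theta$, then every $x\in\mathcal D$ satisfies
$$x-a\in\max\{1,\Delta_\theta(x)/\varepsilon\}\cdot W_\varepsilon(\theta).$$

Fact 1 follows from the schedule. For Fact 2, let $\lambda=\max\{1,\Delta_\theta(x)/\varepsilon\}$. Since $\mathcal D$ is convex and $\Delta_\theta$ is affine, both $a$ and $a+(x-a)/\lambda$ lie in $A_\varepsilon(\theta)$.

The first lemma shows that it is enough to compare near-optimal actions accurately.

**Lemma 3.1.** If $\langle v,u\rangle\le\varepsilon/8$ for all $u\in W_\varepsilon(\theta)$, then $\rho_\varepsilon(\theta,\theta+v)<1/2$.

*Proof.* Let $a$ be optimal for $\theta$. By Fact 2 and the symmetry of $W_\varepsilon(\theta)$,
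$$|\langle v,x-a\rangle|\le\tfrac18\max\{\varepsilon,\Delta_\theta(x)\}\quad\text{for all }x\in\mathcal D.$$
Hence
$$0\le\Delta_{\theta+v}(a)=\max_x\big[\langle v,x-a\rangle-\Delta_\theta(x)\big]\le\varepsilon/8.$$
The identity $\Delta_{\theta+v}(x)=\Delta_\theta(x)-\langle v,x-a\rangle+\Delta_{\theta+v}(a)$ now gives
$$|\Delta_{\theta+v}(x)-\Delta_\theta(x)|\le\tfrac14(\varepsilon+\Delta_\theta(x)).$$
So the distance is at most $\ln(4/3)<1/2$. ∎

The next lemma determines the leading constant in the communication cost. It is proved in Appendix A.

**Lemma 3.2.** Let $0<\delta\le\varepsilon$ and $\varphi\in\mathbb R^d$. Suppose the points of $F\subset\mathbb R^d$ are within $\rho_\varepsilon$-distance 8 of $\varphi$ and have pairwise $\rho_\delta$-distance greater than 1. Then
$$|F|\le C^d(\varepsilon/\delta)^{(d-1)/2}.$$

For estimation we use an inequality of Pinelis [22, Theorem 3.5]. If $\xi_k$ are martingale differences in a Euclidean space with $\|\xi_k\|\le b_k$, then
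$$\Pr\Big[\Big\|\sum_k\xi_k\Big\|\ge s\Big]\le2\exp\Big(-\frac{s^2}{2\sum_kb_k^2}\Big).\tag{1}$$

**Lemma 3.3.** Let $0<\delta\le\varepsilon$ and $\rho_\varepsilon(\varphi,\theta^*)\le2$. Suppose $m$ agents run $\mathrm{Probe}(\varphi,\varepsilon,n)$ and obtain $Z_1,\dots,Z_m$. Put $\hat\theta=V^{-1/2}\sum_iZ_i/(m\sqrt n)$. Then:

(a) $\Pr[\rho_\delta(\hat\theta,\theta^*)\ge1/2]\le2\exp\big(-mn\delta^2/(8320\,d^2)\big)$.

(b) With probability at least $1-mN^{-20}$, we have $\|Z_i-Z_1\|\le2\Gamma$ for all $i$.

*Proof.* The vectors $w_k$ are independent, with norm at most $4\sqrt d$ and mean $V^{1/2}\theta^*$. Given these vectors, each rounding error has mean zero and norm at most $\sqrt d$. Thus $Z_i-\sqrt n\,V^{1/2}\theta^*$ is a sum of martingale differences with $\sum b_k^2\le64d+d=65d$. By (1), its norm exceeds $\Gamma$ with probability at most $N^{-20}$. This proves (b).

Let $e=\sum_iZ_i/(m\sqrt n)-V^{1/2}\theta^*$. For this vector, $\sum b_k^2\le65d/(mn)$. By (1), we have $\|e\|\le\delta/(8\sqrt d)$ except with the probability stated in (a).

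Every $x\in A_\delta(\theta^*)$ has $\Delta_\varphi(x)\le(2\exp(2)-1)\varepsilon\le14\varepsilon$. Therefore $W_\delta(\theta^*)\subseteq W_{14\varepsilon}(\varphi)$. When $\|e\|\le\delta/(8\sqrt d)$, every $u\in W_\delta(\theta^*)$ satisfies
$$\langle u,\hat\theta-\theta^*\rangle=\langle V^{-1/2}u,e\rangle\le\delta/8.$$
Lemma 3.1 completes the proof. ∎

These lemmas give the main result.

**Theorem 1.** For every action set and every integer $N$ with $16\le N\le\min\{M,T\}$, each agent has expected regret $O(d\sqrt{T/N})$. In every execution, the protocol sends at most
$$\tfrac12M(d-1)\log_2N+O(Md\log\log N)$$
bits, in $O(\log\log N)$ rounds. In particular, $N=M$ gives $\mathbb E[REG(T)]=O(d\sqrt{MT})$.

*Proof.* **Regret:** Fix an agent $i$ and let $S=\{1,\dots,N\}\cup\{i\}$. Let $I_j$ be the following statement about the start of phase $j$, or about the end of the last phase if $j=J$:

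> Every $k\in S$ has $\rho_{\varepsilon_j}(\varphi_k,\theta^*)\le2$. If $j\ge0$, these reference parameters all coincide.

The statement $I_{j_0}$ holds, because $\Delta_0\equiv0$, $\Delta_{\theta^*}\le2$ and $\varepsilon_{j_0}\ge1$. We claim that, given any history satisfying $I_j$,
$$\Pr[I_{j+1}\text{ fails}]\le2r_j^{-8}.\tag{2}$$

Consider a solo phase. By Lemma 3.3(a), each agent $k\in S$ obtains $\rho_{\varepsilon_{j+1}}(\hat\theta,\theta^*)<1/2$ except with probability $r_j^{-9}$. In that case $\rho_{\varepsilon_j}(\varphi_k,\hat\theta)\le5/2$, so the estimate is adopted. Since $|S|\le N+1\le2r_j$, a union bound gives (2).

Consider a shared phase. If $j=-1$, only the leader probes. If $j\ge0$, all probing agents belong to $S$ and hold the same reference parameter. By Lemma 3.3(b), the leader then decodes every $Z_k$ correctly except with probability $N^{-19}$. This is at most $r_j^{-9}$, because $r_j\le N^2$.

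In either case, Lemma 3.3(a) shows that $\rho_{\varepsilon_{j+1}}(\nu,\theta^*)\le3/2$ except with probability $2r_j^{-9}$. On this event $\rho_{\varepsilon_j}(\varphi_k,\nu)\le7/2$ for all $k\in S$, so all these agents adopt $\nu$. This proves (2).

Next we bound the regret of agent $i$ in phases that start with $I_j$ true. Its actions lie in $A_{14\varepsilon_j}(\varphi_i)$, so their true gaps are $O(\min\{1,\varepsilon_j\})$. Since $d^2/\varepsilon_*^2=NT$,
$$\varepsilon_j(n_j-1)\le C\varepsilon_*T\cdot\begin{cases}N\ln(r_j)/r_j,&j<0,\\ r_j^{-1/4}\ln r_j,&j\ge0.\end{cases}$$
The factors in the first line sum to $O(N\ln(r_0)/r_0)=O(1)$. Those in the second line sum to $O(1)$ by Fact 1.

The remaining two steps of each phase contribute $O(\sum_j\min\{1,\varepsilon_j\})=O(1)$, because only phase $j_0$ has $\varepsilon_j\ge1$. This is $O(\varepsilon_*T)$ since $N\le T$. If $I_J$ holds, the steps after the last phase contribute $O(\varepsilon_JT)=O(\varepsilon_*T)$.

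Finally, suppose $I_{j+1}$ is the first statement that fails. From phase $j$ onward there are at most $\log_2r_j$ updates. By the update rules and the monotonicity of $\rho$, each moves $\varphi_i$ by at most 4 in $\rho_{\varepsilon_j}$. So at all later times
$$\rho_{\varepsilon_j}(\varphi_i,\theta^*)\le2+4\log_2r_j.$$
Every later action lies in $A_{14\varepsilon_j}(\varphi_i)$ for the current $\varphi_i$. Its true gap is therefore at most
$$15\,\varepsilon_j\exp(2+4\log_2r_j)=O(\varepsilon_*r_j^7).$$
By (2), failures contribute $O(\varepsilon_*T\sum_jr_j^{-1})=O(\varepsilon_*T)$ in expectation. Altogether, agent $i$ has expected regret $O(\varepsilon_*T)=O(d\sqrt{T/N})$.

**Communication:** A greedy coloring uses at most one more color than the maximum degree. By Lemma 3.2, a color of $\chi_j$ can therefore be written with
$$\frac{d-1}2\log_2\frac{r_j}{r_{j+1}}+O(d)$$
bits. Each announcement crosses each of the $M$ links once. Summing over $j=-1,\dots,J-1$, the cost per link is at most
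$$\frac{d-1}2\log_2(2N\log_2N)+O(d(J+1))=\frac{d-1}2\log_2N+O(d\log\log N).$$

The number of lattice points in a ball of radius $4\Gamma$ is at most the volume of a ball of radius $4\Gamma+\sqrt d$. This is at most $(C\sqrt{\ln N})^d$, so a color of $\psi$ takes $O(d\log\log N)$ bits. By Fact 1, only $O(N)$ such colors are sent, and each crosses two links. They add $O(Nd\log\log N)$ bits. ∎

## 4 Discussion

### 4.1 Lower Bound for Linear Bandits

An agent that receives at most $b$ bits behaves like one of $2^b$ single-agent algorithms. We show that each of these reaches regret $d\sqrt{T/N}$ with probability at most $(C/\sqrt N)^{d-1}$, for a suitable random $\theta^*$. A union bound then gives the following theorem, proved in Appendix B.

**Theorem 2.** Let $\mathcal D$ be the unit ball, let $N>0$, and let $T\ge Nd^2$. Suppose a protocol satisfies $\mathbb E[REG(T)]\le Md\sqrt{T/N}$ on every instance. Then on some instance the agents receive, in expectation, at least
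$$\tfrac12M(d-1)\log_2N-CMd$$
bits.

### 4.2 Comparison of Upper and Lower Bounds

Let $REG^*(b)$ be the minimax expected regret, on the hardest action set, among protocols whose expected cost is at most $M(d-1)b$ bits on every instance.

**Corollary 3.** There is a universal $C$ such that, for all $b\ge0$ and $T\ge CMd^2$,
$$\frac1C\max\{\sqrt M,\;M2^{-b}\}\le\frac{REG^*(b)}{d\sqrt T}\le C\max\{\sqrt M,\;M2^{-b}(b+2)^C\}.$$

*Proof.* For the upper bound, take $N=\min\{M,\lfloor4^b/(b+2)^{C'}\rfloor\}$ in Theorem 1. For a large enough constant $C'$, the cost is within the budget. If this $N$ is below 16, run the protocol with $N=1$, $J=0$, $r_j=2^{3-j}$ and only solo phases. The same regret proof, without the requirement that reference parameters coincide, gives $O(Md\sqrt T)$ at no cost.

For the lower bound, note that a single agent can simulate any protocol in $MT$ steps. Apply Lemma B.1 with horizon $MT$ and $R=d\sqrt{MT}/(2C_1)$, where $C_1$ is the constant of that lemma. It shows that the worst-case expected regret on the unit ball is at least $R/2$. Writing this regret as $Md\sqrt{T/N}$, we get $N\le16C_1^2M\le T/d^2$. Theorem 2 then gives $N=O(4^b)$. ∎

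We next return to the measure of [1]. As suggested there, a number has $w=\Theta(\log(dMT))$ bits. Numbers may be sent between any two steps, so their timing can carry information.

**Corollary 4.** For $16\le M\le T$, regret $O(d\sqrt{MT})$ is attainable with
$$O\Big(\frac{Md\log M}{\log(dMT)}+M\log\log M\Big)$$
numbers. Conversely, under the hypotheses of Theorem 2 and for $N$ above a universal constant, some instance requires
$$\Omega\Big(\frac{Md\log N}{\log(dMT)}\Big)$$
numbers in expectation.

*Proof.* For the upper bound, split each of the $O(M\log\log M)$ messages of Theorem 1 into $w$-bit pieces.

For the lower bound, record the time step, direction and content of each number on an agent's link, in order. There are at most $(2^{w+1}T+1)^k$ records containing at most $k$ numbers. The proof of Theorem 2 uses the communication model only to count the possible inputs to an agent. It therefore applies with each number charged $w+\log_2T+2$ bits. ∎

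Near-optimal regret in the sense of [1] corresponds to $N=M/\mathrm{polylog}(T)$. For $Md^2\le T\le\mathrm{poly}(M)$ and large $M$, Corollary 4 gives the conjectured bound of $\Omega(Md)$ numbers. Our protocol matches it whenever $d\ge\log\log M$. Some restriction on $T$ is needed: if both $\log T/\log M$ and $d/\log\log M$ tend to infinity, then $o(Md)$ numbers suffice.

### 4.3 Future Work

The second-order terms of Theorems 1 and 2 leave a gap of $O(d\log\log N)$ bits per agent. We do not know whether it can be closed.

Our protocol is information-theoretic. Its constants are large, and we make no claim that its nets and colorings can be computed efficiently. It also needs a known horizon and a fixed action set, whereas the optimism-based protocol of [1] extends to action sets that change over time.

## A Proof for Lemma 3.2

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$. Write $W^\circ=\{\theta:\langle\theta,u\rangle\le1\text{ for all }u\in W\}$ for the polar of $W$. We use three classical results.

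- **Rogers–Shephard [23].** Every convex body $A\subset\mathbb R^d$ satisfies $\operatorname{vol}(A-A)\le4^d\operatorname{vol}(A)$.
- **Bourgain–Milman [24].** Every origin-symmetric convex body $W$ satisfies $\operatorname{vol}(W)\operatorname{vol}(W^\circ)\ge C^{-d}\omega_d^2$.
- **Milman's ellipsoid theorem (see [25, Chapter 7]).** For every origin-symmetric convex body $W$, there is an invertible linear map $L$ such that $LW$ and $(LW)^\circ$ are each covered by $C^d$ Euclidean unit balls.

We first bound the volume of the pairs $(\theta,x)$ for which $x$ is nearly optimal under $\theta$. We then show that each point of $F$ accounts for a definite share of this volume. In this appendix $\mathcal D$ may be any compact convex set. Fact 2 and Lemma 3.1 hold in this generality.

**Lemma A.1.** For every origin-symmetric convex body $W$, every $a\in\mathbb R^d$ and every $\eta>0$,
$$\operatorname{vol}_{2d}\{(\theta,x):\theta\in W^\circ,\ x\in\mathcal D\cap(a+W),\ \Delta_\theta(x)\le\eta\}\le C^d\omega_d^2\,\eta^{(d+1)/2}.$$

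*Proof.* Let $B$ and $B'$ be Euclidean balls of radius at most 2, with arbitrary centers. We first prove that
$$\operatorname{vol}_{2d}\{(\theta,x):\theta\in B,\ \|\theta\|\ge1,\ x\in\mathcal D\cap B',\ \Delta_\theta(x)\le\eta\}\le C^d\omega_d^2\,\eta^{(d+1)/2}.\tag{3}$$
For $\eta>1/4$ this follows from $\operatorname{vol}(B\times B')\le4^d\omega_d^2$.

For $\eta\le1/4$, use Minty's change of variables [26], $(\theta,x)\mapsto(z,x)$ with $z=\theta+x$. It preserves volume, and $z$ lies in a ball of radius 4. Fix $z$, and let $p$ be its Euclidean projection onto $\mathcal D$. Every admissible $x$ satisfies
$$\eta\ge\Delta_\theta(x)\ge\langle\theta,p-x\rangle=\langle z-p,p-x\rangle+\|p-x\|^2.$$
Both terms on the right are nonnegative. Hence $\|p-x\|\le\sqrt\eta\le1/2$, and so $\|z-p\|\ge\|\theta\|-\|p-x\|\ge1/2$.

Thus $x$ lies in a ball of radius $\sqrt\eta$ and in a slab of width at most $2\eta$, both determined by $z$. Their intersection has volume at most $2\omega_{d-1}\eta^{(d+1)/2}$. Integrating over $z$ and using $\omega_{d-1}\le d\,\omega_d$ proves (3).

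We now remove the restriction $\|\theta\|\ge1$. For $k\ge1$, consider the shell $2^{-k}\le\|\theta\|<2^{1-k}$ and substitute $\theta'=2^k\theta$. Since $\Delta_{\theta'}=2^k\Delta_\theta$, inequality (3) bounds the contribution of this shell by
$$2^{-kd}\,C^d\omega_d^2\,(2^k\eta)^{(d+1)/2}=2^{-k(d-1)/2}\,C^d\omega_d^2\,\eta^{(d+1)/2}.$$
Because $d\ge2$, the factors $2^{-k(d-1)/2}$ sum to $O(1)$. So (3) holds without the restriction.

Finally, replace $(\theta,x,\mathcal D)$ by $(L^{-\top}\theta,Lx,L\mathcal D)$, with $L$ from Milman's theorem. This preserves gaps and $2d$-dimensional volume. The set in the lemma is then covered by $C^{2d}$ products of two unit balls, and the bound just proved applies to each. ∎

*Proof of Lemma 3.2.* It suffices to treat finite $F$. We may also assume that $\mathcal D$ has nonempty interior, at the price of replacing 8 by 9. Indeed, if we add a ball of radius $t$ to $\mathcal D$, the finitely many distances in the hypothesis converge to their original values as $t\to0$.

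For $\theta\in F$, define
$$Q_\theta=\Big(\theta+\frac\delta8W_\delta(\theta)^\circ\Big)\times A_\delta(\theta).$$
By Lemma 3.1, each point of the first factor has $\rho_\delta$-distance less than $1/2$ from $\theta$. The sets $Q_\theta$ are therefore disjoint. By the Rogers–Shephard and Bourgain–Milman inequalities,
$$\operatorname{vol}_{2d}(Q_\theta)\ge(\delta/32)^d\operatorname{vol}(W_\delta(\theta)^\circ)\operatorname{vol}(W_\delta(\theta))\ge C^{-d}\delta^d\omega_d^2.\tag{4}$$

Let $\kappa=4\exp(10)$ and $W=\kappa W_\varepsilon(\varphi)$, and let $a$ be optimal for $\varphi$. Take any $(\theta',x)\in Q_\theta$. Then $\Delta_{\theta'}(x)\le3\delta$ and $\rho_\varepsilon(\varphi,\theta')\le10$. It follows that $\Delta_\varphi(x)\le\kappa\varepsilon$, so $x\in a+W$ by Fact 2.

Moreover, all $x_1,x_2\in A_\varepsilon(\varphi)$ satisfy
$$\langle\theta',x_1-x_2\rangle\le\Delta_{\theta'}(x_2)\le2\exp(10)\,\varepsilon\le\kappa\varepsilon.$$
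Hence $\theta''=\theta'/(\kappa^2\varepsilon)$ belongs to $W^\circ$, and $\Delta_{\theta''}(x)\le\delta/\varepsilon$. Lemma A.1 with $\eta=\delta/\varepsilon$ gives
$$\sum_{\theta\in F}\operatorname{vol}_{2d}(Q_\theta)\le(\kappa^2\varepsilon)^d\,C^d\omega_d^2\,(\delta/\varepsilon)^{(d+1)/2}.$$
Comparing this with (4) yields $|F|\le C^d(\varepsilon/\delta)^{(d-1)/2}$. ∎

## B Proof for Theorem 2

Let $\mathcal D$ be the unit ball. For $\|\theta\|\le1/4$, consider the instance in which action $x$ has reward $\pm\frac12$ with probabilities $\frac12\pm\langle x,\theta\rangle$. Its mean reward is $\langle x,\theta\rangle$, and its noise lies in $[-1,1]$. Draw $\theta^*$ uniformly from
$$\Theta=\{\theta:1/16\le\|\theta\|\le1/8\}.$$

**Lemma B.1.** There is a universal $C_1$ such that, for every single-agent algorithm with horizon $T$ and every $R\ge d^2$,
$$\Pr\Big[\sum_{t=1}^T\Delta_{\theta^*}(x_t)\le R\Big]\le\Big(\frac{C_1R}{d\sqrt T}\Big)^{d-1}.$$

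*Proof.* By conditioning on its randomness, assume that the algorithm is deterministic. A reward sequence $\tau\in\{\pm\frac12\}^T$ then determines the actions $x_1,\dots,x_T$. Let $p_\theta(\tau)$ be its probability under $\theta$.

Fix $\tau$. Let $\bar x$ be the average of its actions, $H$ a hyperplane through the origin orthogonal to $\bar x$, and $P$ the orthogonal projection onto $H$. Let $G_\tau$ be the set of $\theta\in\Theta$ for which these actions have regret at most $R$.

Take $\theta\in G_\tau$ and put $u=\theta/\|\theta\|$. Since $\|x-u\|^2\le2(1-\langle x,u\rangle)\le32\Delta_\theta(x)$,
$$\sum_t\|x_t-\bar x\|^2+T\|\bar x-u\|^2=\sum_t\|x_t-u\|^2\le32R.$$
As $P\bar x=0$ and $\|\theta\|\le1/8$, it follows that
$$\sum_t\|Px_t\|^2\le32R,\qquad\|P\theta\|\le\sqrt{R/T}.\tag{5}$$

Let $v$ be uniform in the centered ball of $H$ with radius $s=d/(8\sqrt R)\le1/8$. The law of $v$ depends on $\tau$ but not on $\theta$. We have
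$$\frac{p_{\theta+v}(\tau)}{p_\theta(\tau)}=\prod_t(1+z_t),\qquad z_t=\frac{\pm\langle x_t,v\rangle}{\frac12\pm\langle x_t,\theta\rangle},$$
where the sign is that of the $t$-th reward. Each denominator is at least $3/8$. Therefore $|z_t|\le1/3$, $\mathbb E_vz_t=0$ and $\mathbb E_vz_t^2\le8s^2\|Px_t\|^2/d$.

Using $\ln(1+z)\ge z-z^2$ and (5), the expected logarithm of the likelihood ratio is at least $-4d$. By Jensen's inequality,
$$p_\theta(\tau)\le\exp(4d)\,\mathbb E_v\,p_{\theta+v}(\tau).$$

Integrate over $G_\tau$, substitute $\theta'=\theta+v$, and use the second part of (5):
$$\begin{aligned}\int_{G_\tau}p_\theta(\tau)\,d\theta&\le\exp(4d)\int_{\|\theta'\|\le1/4}p_{\theta'}(\tau)\,\Pr_v\Big[\|P\theta'-v\|\le\sqrt{R/T}\Big]\,d\theta'\\&\le\exp(4d)\Big(\frac{8R}{d\sqrt T}\Big)^{d-1}\int_{\|\theta'\|\le1/4}p_{\theta'}(\tau)\,d\theta'.\end{aligned}$$
The last step compares the volumes of two balls in $H$.

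Now sum over $\tau$ and divide by $\operatorname{vol}(\Theta)$. The ball of radius $1/4$ has volume at most $2^{d+1}\operatorname{vol}(\Theta)$. Since $d\le2(d-1)$, the factor $\exp(4d)\,2^{d+1}$ can be absorbed into $C_1^{d-1}$. ∎

*Proof of Theorem 2.* Let $R_i$ be the regret of agent $i$, and let $\ell_i$ be the number of bits it receives. Generate the rewards from independent uniform variables $U_{t,i}\in[0,1]$, with $y_{t,i}=\frac12$ exactly when $U_{t,i}\le\frac12+\langle x_{t,i},\theta^*\rangle$.

Fix $b\ge0$. Each string of $\lfloor b\rfloor$ bits defines a single-agent algorithm: run the program of agent $i$, discard outgoing messages, and read incoming bits from the string. If the string is exhausted or invalid, play a fixed action from then on.

Run all these algorithms with the same random seeds and the same variables $U_{t,i}$ as the real agent. Whenever $\ell_i\le b$, one of them reproduces the real agent's actions. Lemma B.1 and a union bound give, for $R\ge d^2$,
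$$\Pr[\ell_i\le b,\ R_i\le R]\le2^b\Big(\frac{C_1R}{d\sqrt T}\Big)^{d-1}.\tag{6}$$
This also holds trivially for $b<0$.

Let $I$ be a uniformly random agent. Put
$$R_0=d\sqrt{T/N}\ge d^2,\qquad k=\big\lceil\log_2\max\{1,R_I/R_0\}\big\rceil,\qquad\beta=(d-1)\log_2(\sqrt N/C_1).$$
The regret hypothesis gives $\mathbb ER_I\le R_0$, so $\mathbb Ek\le2$ by Jensen's inequality. For $s\ge0$, inequality (6) yields
$$\Pr[\ell_I+dk\le\beta-s]\le\sum_{j\ge0}\Pr[\ell_I\le\beta-s-dj,\ R_I\le2^jR_0]\le\sum_{j\ge0}2^{-s-j}=2^{1-s}.$$
Integrating over $s$ gives $\mathbb E[\ell_I+dk]\ge\beta-3$. Consequently
$$\mathbb E\sum_{i=1}^M\ell_i\ge M(\beta-3-2d)\ge\tfrac12M(d-1)\log_2N-CMd.$$
This expectation averages over $\theta^*\in\Theta$, so the bound holds for at least one instance. ∎
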